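# Linear Reconstruction Beyond the PCA Barrier for PDEs with Discontinuities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for DeepONet and other methods with linear reconstruction are usually derived from principal component analysis (PCA). For PDEs with discontinuities the relevant norm is $L^1$, and Lanthaler, Molinaro, Hadorn and Mishra transfer the PCA bound to $L^1$ by assuming that the network output is uniformly bounded. We prove that this assumption can be dropped for their one-dimensional examples, but that it changes the convergence rate in every dimension $d\ge2$. We construct an advected set of finite perimeter for which the best bounded reconstruction with $p$ basis functions has error $p^{-1/d+o(1)}$, while a reconstruction from $p$ Fourier modes has error $O(p^{-\alpha_d})$, where

$$\alpha_d=\frac{1+\sqrt{1+8d}}{4d}>\frac1{\sqrt{2d}}.$$

PCA can therefore underestimate the $L^1$ convergence order by an arbitrarily large factor. Along a sequence of accuracies $\epsilon$, a second example needs $\epsilon^{-d+o(1)}$ basis functions with the assumption and $\epsilon^{-1-o(1)}$ without it, which is the largest gap possible. We also prove lower bounds that need no assumption on the output.

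## 1 Introduction

DeepONet (Lu et al., 2021), PCA-Net (Bhattacharya et al., 2021) and classical reduced models write their output as a combination of $p$ fixed functions. Such a *linear reconstruction* converges slowly when the solution has a moving discontinuity. This fact motivates much of the work on nonlinear architectures and nonlinear model reduction (Hesthaven et al., 2026).

Lanthaler, Molinaro, Hadorn and Mishra (2022), henceforth LMHM, quantify the obstruction in $L^1$, the natural norm for conservation laws. Their argument has two steps. For randomly shifted data, the PCA eigenvalues are squared Fourier coefficients, which gives a lower bound in $L^2$. If the output is bounded by a constant, Hölder's inequality turns this into a lower bound in $L^1$. The outcome is an error of order at least $1/p$ in one dimension. For a ball in $d$ dimensions, the same argument gives $p^{-1/d}$, a curse of dimensionality.

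The bound on the output looks harmless, because the solution is itself bounded. However, clipping the output is not a linear operation, and a linear method might profit from large overshoots on small sets. We ask how much of the lower bound remains when such overshoots are allowed.

- We show that the PCA bound can be far from the truth. In every dimension $d\ge2$ there is an advection problem for which bounded reconstructions need $\epsilon^{-d+o(1)}$ basis functions, while $O(\epsilon^{-\sqrt{2d}})$ suffice in general. In three dimensions the count drops from $\epsilon^{-3+o(1)}$ to $O(\epsilon^{-2})$.
- We determine the largest gap that can occur at individual accuracies. It is $\epsilon^{-d+o(1)}$ against $\epsilon^{-1-o(1)}$.
- We prove lower bounds for all linear reconstructions. Every jump forces an error of order at least $1/p$, and a ball forces $p^{-2/(d+1)}$. The slowest possible PCA decay rules out any order above $(d+1)/(2d)$.

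## 2 Methods

**Setting.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(t)=e^{2\pi it}$. Let $\mathcal G$ be a solution operator that commutes with translations. Following LMHM, we take inputs $\bar u=u_0(\cdot-\xi)$ with $\xi$ uniform on $\mathbb T^d$. The outputs are then the translates $f(\cdot-\xi)$ of the real-valued *profile* $f=\mathcal G(u_0)$. We assume throughout that $f\in BV\cap L^\infty$. Every such profile arises from the advection equation $\partial_tu+v\cdot\nabla u=0$ with constant velocity.

**Linear reconstruction.** A linear reconstruction with $p$ basis functions is a map

$$\mathcal N(x,\xi)=\sum_{k=1}^p\beta_k(\xi)\,\tau_k(x),\tag{2.1}$$

with arbitrary $\tau_k\in L^1(\mathbb T^d)$ and measurable $\beta_k$. This includes DeepONets with any number of sensors and with branch and trunk nets of any size. The optimal error is

$$\mathscr E_p(f)=\inf_{\mathcal N}\ \mathbb E_\xi\big\|f(\cdot-\xi)-\mathcal N(\cdot,\xi)\big\|_{L^1}.$$

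We write $\mathscr E_p^M(f)$ for the infimum over reconstructions with $|\mathcal N|\le M$.

**The PCA bound.** The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the uncentered covariance operator of the outputs are the numbers $|\hat f(k)|^2$. Their tail is

$$T_p(f)=\sum_{j>p}\lambda_j=\min_{|\Gamma|\le p}\ \sum_{k\notin\Gamma}|\hat f(k)|^2 .$$

Every map (2.1) has mean squared $L^2$ error at least $T_p(f)$ (Lanthaler, Mishra and Karniadakis, 2022; LMHM, Proposition 2.1). Hence, for $M\ge\|f\|_\infty$,

$$\frac{T_p(f)}{M+\|f\|_\infty}\ \le\ \mathscr E^M_p(f)\ \le\ C\,p^{-1/d}.\tag{2.2}$$

The first inequality is the argument of LMHM. The second follows from the Poincaré inequality by averaging over $\lfloor p^{1/d}\rfloor^d$ equal cubes. In particular, $p^{-1/d}$ is the slowest decay that $T_p(f)$ can have.

## 3 Theoretical Results

**Context.** If $T_p(f)$ decays at this slowest rate, (2.2) says that piecewise constants are essentially optimal among bounded reconstructions. We first show that this conclusion fails without the bound, and then prove what remains true. All proofs are in the Supplementary Material (**SM**).

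**Linear reconstruction can beat the PCA rate.** Our main result is the following.

**Theorem 3.1.** *For every $d\ge2$ there is a set $\Omega\subset\mathbb T^d$ of finite perimeter, a countable union of boxes, such that $f=1_\Omega$ has the following properties.*

*(a) As $p\to\infty$, we have $T_p(f)=p^{-1/d+o(1)}$, and $\mathscr E_p^M(f)=p^{-1/d+o(1)}$ for every fixed $M\ge1$.*

*(b) For all $p\ge1$,*

$$\mathscr E_p(f)\le C\,p^{-\alpha_d},\qquad \alpha_d=\frac{1+\sqrt{1+8d}}{4d}.$$

*The bound in (b) is attained uniformly in $\xi$ with sines and cosines as basis functions. For the advection equation, it is also attained by ReLU DeepONets with $p$ trunk functions.*

The proof, in **SM** A.1–A.4, starts from the indicator function of the singular $n\times n$ matrices over $\mathbb F_q$. Inclusion–exclusion over the subspaces of the kernel splits this function into $n$ levels. Level $l$ involves about $q^{2nl-l^2}$ frequencies and has $L^1$ norm about $q^{-l(l+1)/2}$. Nevertheless, the last level alone carries squared $L^2$ norm $q^{-n}$, spread evenly over all frequencies. The high levels thus matter to PCA long after they have become negligible in $L^1$. We read the matrix entries from the base-$q$ digits of $d-1$ coordinates, and stack thin copies of the resulting patterns in the last coordinate.

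**At individual accuracies the gap is as large as possible.**

**Theorem 3.2.** *For every $d\ge2$ there are a set $\Omega'\subset\mathbb T^d$ of finite perimeter and a sequence $\epsilon_j\to0$ such that, for $f=1_{\Omega'}$ and every fixed $M\ge1$,*

$$\min\{p:\mathscr E_p(f)\le\epsilon_j\}=\epsilon_j^{-1+o(1)},\qquad \min\{p:\mathscr E^M_p(f)\le\epsilon_j\}=\epsilon_j^{-d+o(1)}.$$

The exponent $d$ cannot be increased, by (2.2). The exponent $1$ cannot be decreased for any profile with a jump, by the next theorem. The proof, in **SM** A.5, uses widely separated scales. The PCA tail then has long plateaus, and the unbounded reconstruction gets below each plateau almost immediately.

**Lower bounds without a bound on the output.** For a unit vector $v$, put $\Delta_tf=f-f(\cdot-tv)$. We say that $f$ *has a jump* if, for some $v$ and some $c_0>0$,

$$\|\Delta_tf\|_2^2\ge c_0t\quad\text{for all small }t>0.$$

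This holds for piecewise Lipschitz functions with a discontinuity across a smooth hypersurface. It also holds for every nonconstant indicator function, since then $\|\Delta_tf\|_2^2=\|\Delta_tf\|_1$ is continuous and subadditive in $t$.

**Theorem 3.3.** *Suppose that $f$ has a jump and that $|\hat f(k)|\le C|k|^{-s}$ for all $k\neq0$, where $s\ge1$. Then there is $c>0$ such that*

$$\mathscr E_p(f)\ge c\,p^{-1/s}\qquad\text{for all }p\ge1.$$

The proof, in **SM** A.6, replaces the bound on the output by a normalization of the basis.

The hypothesis with $s=1$ holds for every $f\in BV$. After conditioning on the height and width of the box wave, this removes the boundedness assumption from the lower bound in $p$ in Theorem 3.1 of LMHM. It also proves their Theorem 3.4 on Burgers' equation directly in $L^1$. For a ball, the classical decay $s=(d+1)/2$ gives $\mathscr E_p\ge cp^{-2/(d+1)}$.

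If only the PCA spectrum is known, we have the following weaker conclusion, proved in **SM** A.7.

**Theorem 3.4.** *If $\mathscr E_p(f)=O(p^{-\alpha})$ with $\alpha>1/2$, then $T_p(f)\le p^{1-2\alpha+o(1)}$. In particular, if $T_p(f)=p^{-1/d+o(1)}$, then $\alpha\le(d+1)/(2d)$.*

**Comparison.** The table lists convergence orders in $p$.

| | $d=2$ | $d=3$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| $\Omega$, bounded output (exact) | $1/2$ | $1/3$ | $1/10$ | $1/d$ |
| $\Omega$, any output (at least) | $0.640$ | $1/2$ | $1/4$ | $\sim1/\sqrt{2d}$ |
| Any profile with slowest PCA decay, any output (at most) | $3/4$ | $2/3$ | $11/20$ | $\to1/2$ |
| Ball, any output (at most) | $2/3$ | $1/2$ | $2/11$ | $\sim2/d$ |

For $d\ge4$, the set $\Omega$ is polynomially easier to approximate in $L^1$ than a ball, although its PCA exponent is the worst possible.

## 4 Discussion

**Related Work.** For a one-dimensional moving step, the worst-case widths have order $p^{-1/2}$ in $L^2$ (Ohlberger and Rave, 2016) and $1/p$ in $L^1$ (see Petrova and Wojtaszczyk, 2021). The case $s=1$ of Theorem 3.3 is an average-case relative of the latter result, and of the rigidity of triangular matrices (Pudlák and Vavřín, 1991).

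That linear approximation can be more efficient in norms weaker than $L^2$ is known from the non-rigidity of Hadamard and Fourier matrices (Alman and Williams, 2017; Dvir and Liu, 2020). Malykhin (2022) obtained a power saving in dimension for the Walsh system in $L^r$, $r<2$. Sinai (2026) and Malykhin (2026) treat the trigonometric system, and the latter also treats Fourier matrices of abelian groups, circulants and Wiener classes. These are the closest earlier results that we know.

For systems of characters, the saving is at most a factor of two in the exponent. Indeed, the argument of **SM** A.6 shows that approximating $N$ characters to small constant error requires dimension at least $c\sqrt N$. Theorems 3.1 and 3.2 use a different mechanism and gain an unbounded factor.

Several ingredients of our proofs are classical. These are the Möbius function of the lattice of subspaces (see Rota, 1964), Fourier analysis on matrices over finite fields (Delsarte, 1978), hyperbolic cross decompositions (Dũng et al., 2018) and the change of density of Lewis (1978).

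**Conclusions.** The one-dimensional lower bounds of LMHM hold for all linear reconstructions. Their natural extension to $d\ge2$ holds for bounded reconstructions, and fails without the bound by a factor in the convergence order that can grow like $\sqrt d$. A slowly decaying PCA spectrum therefore does not determine what a linear method can achieve in $L^1$.

Our upper bounds count basis functions only. They do not control the number of sensors or the size of the networks. The sets are rough by design, and (2.2) shows that the approximants in Theorem 3.1(b) must have amplitude at least $p^{\alpha_d-1/d-o(1)}$. We have not determined the best order that is compatible with the slowest PCA decay at all accuracies. It lies between $\alpha_d$ and $(d+1)/(2d)$.

---

# Supplementary Material

## A Mathematical Details

### A.1 Trigonometric building blocks

For a trigonometric polynomial $A$ on a torus, let $\#A$ be its number of nonzero Fourier coefficients. For $a>1$ and $g\in L^1$, define

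$$[g]_a=\inf\ \sum_i\big(\#A_i\,\|A_i\|_1^a\big)^{1/(1+a)}.$$

The infimum runs over all series $g=\sum_iA_i$ of trigonometric polynomials that converge absolutely in $L^1$. Concatenating and multiplying such series gives

$$\Big[\sum_jg_j\Big]_a\le\sum_j[g_j]_a,\qquad[g_1\otimes g_2]_a\le[g_1]_a[g_2]_a.\tag{A.1}$$

**Lemma A.1.** *For every $\epsilon>0$ there is a trigonometric polynomial $A$ with $\|g-A\|_1\le\epsilon$ and $\#A\le(2[g]_a)^{1+a}\epsilon^{-a}$.*

*Proof.* Since $\|g\|_1^{a/(1+a)}\le[g]_a$, we may assume $0<[g]_a<\infty$. Choose a series whose terms $c_i=(\#A_i\|A_i\|_1^a)^{1/(1+a)}$ have sum at most $\Sigma=2[g]_a$.

Keep $A_i$ if $\|A_i\|_1\ge(\epsilon/\Sigma)^{1+a}\#A_i$, and discard it otherwise. A kept term has $\#A_i\le(\Sigma/\epsilon)^ac_i$. A discarded term has $\|A_i\|_1\le(\epsilon/\Sigma)c_i$. Summing over $i$ proves both claims. ∎

Means and Fourier coefficients on finite groups are taken with respect to the uniform probability measure.

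**Lemma A.2.** *There is a constant $C_a$, depending only on $a>1$, such that the following hold.*

*(i) An interval $I\subset\mathbb T$ of length $t$ satisfies $[1_I]_a^{1+a}\le C_at^{a-1}$.*

*(ii) Let $b:(\mathbb Z/q\mathbb Z)^\nu\to\mathbb R$ have at most $r$ nonzero Fourier coefficients. Then the step function $B(z)=b(\lfloor qz\rfloor)$ on $\mathbb T^\nu$ satisfies $[B]_a^{1+a}\le C_a^\nu\,r\,(\mathbb E|b|)^a$.*

*Proof.* Jackson's theorem in $L^1$ (DeVore and Lorentz, 1993, Chapter 7) says that a function of total variation $V$ on $\mathbb T$ is within $CV/(D+1)$ in $L^1$ of a trigonometric polynomial of degree at most $D$. Apply it to $1_I$ with $D=\lfloor2^i/t\rfloor$ and take successive differences. This gives

$$1_I=\sum_{i\ge0}u_i,\qquad\deg u_i\le2^i/t,\qquad\|u_i\|_1\le Ct2^{-i}.$$

Since $\#u_i\le3\cdot2^i/t$ and $\sum_i2^{-i(a-1)/(1+a)}<\infty$, part (i) follows.

For (ii), take $I=[0,1/q)$. Then $B=\sum_{\mathbf i\in\mathbb N_0^\nu}A_{\mathbf i}$, where

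$$A_{\mathbf i}(z)=\sum_yb(y)\,(u_{i_1}\otimes\dots\otimes u_{i_\nu})(z-y/q).$$

With $|\mathbf i|=\sum_ki_k$, we have $\|A_{\mathbf i}\|_1\le C^\nu2^{-|\mathbf i|}\,\mathbb E|b|$. A frequency $\kappa$ of $A_{\mathbf i}$ satisfies $|\kappa_k|\le2^{i_k}q$ for all $k$, and $\kappa\bmod q$ is a frequency of $b$. Hence $\#A_{\mathbf i}\le3^\nu2^{|\mathbf i|}r$. The sum over $\mathbf i$ is bounded by a product of $\nu$ copies of the geometric series above. ∎

### A.2 Singular matrices

**Lemma A.3.** *Let $q$ be prime, and let $b$ be the indicator function of the singular matrices in $\mathbb F_q^{n\times n}$.*

*(i) We have $\mathbb Eb\le1/(q-1)$.*

*(ii) We have $b=\sum_{l=1}^nb_l$, where $b_l$ has at most $4q^{2nl-l^2}$ nonzero Fourier coefficients and $\mathbb E|b_l|\le4q^{-l(l+1)/2}$.*

*(iii) For every invertible matrix $\kappa$, we have $|\hat b(\kappa)|=q^{-n(n+1)/2}$.*

*Proof.* A fixed line lies in the kernel of a random matrix with probability $q^{-n}$, and there are $(q^n-1)/(q-1)$ lines. This proves (i).

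Let $\binom cl_q$ denote the number of $l$-dimensional subspaces of $\mathbb F_q^c$. The $q$-binomial theorem gives, for $c\ge1$,

$$\sum_{l=0}^c(-1)^lq^{l(l-1)/2}\binom cl_q=\prod_{i=0}^{c-1}(1-q^i)=0.$$

Applying this with $c=\dim\ker Y$, we obtain $b=\sum_{l=1}^nb_l$ with

$$b_l(Y)=(-1)^{l+1}q^{l(l-1)/2}\sum_{\dim V=l}1_{\{V\subset\ker Y\}}.$$

The number of summands is $\binom nl_q\le q^{l(n-l)}\prod_{i\ge1}(1-2^{-i})^{-1}\le4q^{l(n-l)}$.

Each summand is the indicator of a linear space of matrices of codimension $nl$. Its mean is $q^{-nl}$. Its Fourier transform equals $q^{-nl}$ on the $q^{nl}$ matrices whose rows lie in $V$, and vanishes elsewhere. This proves (ii).

The rows of an invertible matrix lie in no proper subspace. So only $V=\mathbb F_q^n$ contributes to $\hat b(\kappa)$, and $|\hat b(\kappa)|=q^{n(n-1)/2-n^2}$. This is (iii). ∎

### A.3 Patterns and layers

Put $m=d-1$. Call $S\subset\mathbb T^m$ an *$(L,\delta)$-pattern* if it is a finite union of boxes, has perimeter at most $2mL$, and satisfies

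$$\sum_{k\in K}|\widehat{1_S}(k)|\ge\delta L^{m/2}\quad\text{for some }K\subset\mathbb Z^m\text{ with }|K|\le L^m.$$

**Proposition A.4.** *Fix $a>1$. There are $(L_j,\delta_j)$-patterns $S_j$, $j\ge1$, with $|S_j|\le2^{-j}$ and, as $j\to\infty$,*

$$\log_2L_j\sim mj^3,\qquad\delta_j=L_j^{-o(1)},\qquad[1_{S_j}]_a^{1+a}\le L_j^{2m/(a+2)+o(1)}.$$

*Proof.* Choose a prime $q$ with $2^j<q<2^{j+1}$, and put

$$n=jm,\qquad h=j^2m,\qquad L=q^h,\qquad N=L^m=q^{n^2}.$$

Then $\log_2L\sim mj^3$. Moreover, $q^n=L^{o(1)}$, and $C^{n^2}=L^{o(1)}$ for every constant $C$.

**Step 1: A step function on a large torus.** Let $F(z)=b(\lfloor qz\rfloor)$ on $\mathbb T^{n\times n}$, with $b$ from Lemma A.3. For every real $l$,

$$2nl-l^2-\tfrac a2l^2\le\frac{2n^2}{a+2}.$$

Applying Lemma A.2(ii) to each $b_l$ and summing with (A.1), we get

$$[F]_a^{1+a}\le(4n)^{1+a}C_a^{n^2}N^{2/(a+2)}=L^{2m/(a+2)+o(1)}.\tag{A.2}$$

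**Step 2: Restriction to $\mathbb T^m$.** Label the $n^2=mh$ matrix entries by pairs $(r,i)$ with $1\le r\le m$ and $0\le i<h$. Define the homomorphism $\Pi:\mathbb T^m\to\mathbb T^{n\times n}$ by $(\Pi x)_{r,i}=q^ix_r$. For $\theta\in\mathbb T^{n\times n}$, set

$$S_\theta=\{x\in\mathbb T^m:F(\theta+\Pi x)=1\}.$$

As $x_r$ runs through $\mathbb T$, the matrix $\lfloor q(\theta+\Pi x)\rfloor$ changes at no more than $q+\dots+q^h\le2L$ points. Thus $S_\theta$ is a finite union of boxes with perimeter at most $2mL$.

For each fixed $\theta$ and uniform $x$, this matrix is uniform on $\mathbb F_q^{n\times n}$. Indeed, given $qx_r\bmod1$, the entry $(r,0)$ is uniform and the entries $(r,i)$ with $i\ge1$ are determined. Since $qx_r$ is again uniform, the claim follows by induction. Lemma A.3(i) now gives $|S_\theta|\le2^{-j}$.

From now on, let $\theta$ be uniformly random.

**Step 3: Approximation.** Choose a series $F=\sum_iA_i$ whose sum in the definition of $[F]_a$ is at most $2[F]_a$. Put

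$$W(\theta)=\sum_i\big(\#A_i\,\|A_i(\theta+\Pi\,\cdot)\|_{L^1(\mathbb T^m)}^a\big)^{1/(1+a)}.$$

The polynomial $A_i(\theta+\Pi\,\cdot)$ has at most $\#A_i$ terms, and its expected $L^1$ norm is $\|A_i\|_1$. By Fubini's theorem, these polynomials sum to $1_{S_\theta}$ in $L^1$ for almost every $\theta$. Hence $[1_{S_\theta}]_a\le W(\theta)$ almost surely. Jensen's inequality gives $\mathbb EW\le2[F]_a$.

**Step 4: The spectrum.** Let $\mathcal K$ be the set of integer matrices $\kappa$ that have entries in $(-q/2,q/2)$ and are invertible modulo $q$. Then $N/2\le|\mathcal K|\le N$. Define $k(\kappa)\in\mathbb Z^m$ by $k(\kappa)_r=\sum_i\kappa_{r,i}q^i$. This map is injective on $\mathcal K$, because balanced base-$q$ expansions are unique.

Since $e(\kappa\cdot\Pi x)=e(k(\kappa)\cdot x)$, we have

$$\mathbb E\big[\widehat{1_{S_\theta}}(k(\kappa))\,e(-\kappa\cdot\theta)\big]=\hat F(\kappa).$$

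By Lemma A.3(iii), for $\kappa\in\mathcal K$,

$$|\hat F(\kappa)|=|\hat b(\kappa)|\prod_{r,i}\frac{\sin(\pi\kappa_{r,i}/q)}{\pi\kappa_{r,i}/q}\ge q^{-n(n+1)/2}(2/\pi)^{n^2}.$$

Put

$$Z(\theta)=N^{-1/2}\sum_{\kappa\in\mathcal K}\big|\widehat{1_{S_\theta}}(k(\kappa))\big|,\qquad\delta=\tfrac14q^{-n/2}(2/\pi)^{n^2}=L^{-o(1)}.$$

The preceding estimates give $\mathbb EZ\ge2\delta$. The Cauchy–Schwarz inequality and Parseval's identity give $Z\le1$. Therefore $Z\ge\delta$ with probability at least $\delta$.

**Step 5: Choice of $\theta$.** By Markov's inequality, $W>4[F]_a/\delta$ has probability at most $\delta/2$. So some $\theta$ satisfies both $Z(\theta)\ge\delta$ and $[1_{S_\theta}]_a\le4[F]_a/\delta$. By (A.2), the set $S_j=S_\theta$ has all the required properties. ∎

**Lemma A.5.** *Let $S_j$, $j\ge1$, be $(L_j,\delta_j)$-patterns with $L_j\ge1$ and $|S_j|\le2^{-j}$. Let $0<t_j\le2^{-j-2}/L_j$, and put*

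$$I_j=[2^{-j},2^{-j}+t_j),\qquad\Omega=\bigcup_{j\ge1}S_j\times I_j.$$

*Then $\Omega$ has perimeter at most $2d$, and*

$$T_p(1_\Omega)\ge\frac{\delta_j^2t_j}{16}\qquad\text{whenever }p\le\frac{\delta_j^2L_j^d}{8d}.$$

*Proof.* The perimeter is at most $\sum_j(2|S_j|+2mL_jt_j)\le2+m/2\le2d$.

Fix $j$ and drop it from the notation. Put $f=1_\Omega$ and $g(x',x_d)=f(x',x_d)-f(x',x_d-t)$. Then $|\hat g|\le2|\hat f|$ and $\|g\|_2^2=\|g\|_1\le2dt$. The interval $I-t$ meets none of the intervals $I_i$, so $g(x',x_d)=1_S(x')$ for $x_d\in I$.

Let $K$ be the frequency set of the pattern. Choose $|\omega_k|=1$ with $\overline{\omega_k}\,\widehat{1_S}(k)=|\widehat{1_S}(k)|$, and set

$$\varphi(x',x_d)=L^{-m/2}\,1_I(x_d)\sum_{k\in K}\omega_k\,e(k\cdot x').$$

Then $\langle g,\varphi\rangle\ge\delta t$, $\|\varphi\|_2^2\le t$ and $|\hat\varphi|\le tL^{-m/2}$.

Let $\Gamma$ attain the minimum defining $T_p(f)$. Split Parseval's identity for $\langle g,\varphi\rangle$ into the frequencies outside and inside $\Gamma$. The Cauchy–Schwarz inequality gives

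$$\delta t\le2\sqrt{T_p(f)}\,\sqrt t+\sqrt{2dt}\,\sqrt p\;tL^{-m/2}.$$

Since $t\le1/L$, the hypothesis on $p$ bounds the last term by $\delta t/2$. Hence $T_p(f)\ge\delta^2t/16$. ∎

### A.4 Proof of Theorem 3.1

Let $a=1/\alpha_d=(\sqrt{1+8d}-1)/2$. Then $a>1$ and $a(a+1)=2d$, which is equivalent to

$$\frac{2m}{a+2}=a-1.$$

Take the patterns of Proposition A.4 for this $a$. By (A.1) and Lemma A.2(i), a layer of thickness $t_j$ satisfies

$$[1_{S_j\times I_j}]_a^{1+a}\le(L_jt_j)^{a-1}L_j^{o(1)},$$

where the last factor does not depend on $t_j$. Since $a>1$ and $2^j=L_j^{o(1)}$, we can choose $t_j=L_j^{-1-o(1)}$ such that

$$t_j\le2^{-j-2}/L_j\qquad\text{and}\qquad[1_{S_j\times I_j}]_a\le2^{-j}.$$

Let $\Omega$ be the set of Lemma A.5, and let $f=1_\Omega$.

**Step 1: Part (a).** Fix $\eta\in(0,1)$. Given a large $p$, let $j$ be the least index with $L_j^{d-\eta}\ge p$. Because $\log L_j/\log L_{j-1}\to1$, we have $L_j=p^{1/(d-\eta)+o(1)}$. Because $\delta_j=L_j^{-o(1)}$, Lemma A.5 applies, and it gives

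$$T_p(f)\ge L_j^{-1-o(1)}=p^{-1/(d-\eta)-o(1)}.$$

As $\eta$ is arbitrary, $T_p(f)\ge p^{-1/d-o(1)}$. Both statements in (a) now follow from (2.2).

**Step 2: Part (b).** The layers are disjoint, so (A.1) gives $[f]_a\le1$. By Lemma A.1, there is a polynomial $A$ with $\#A\le p/2$ and $\|f-A\|_1\le Cp^{-1/a}$. Its real part is at least as close to $f$. All translates of $\operatorname{Re}A$ lie in the span of the same set of at most $p$ sines and cosines. Thus $\mathcal N(x,\xi)=\operatorname{Re}A(x-\xi)$ has the form (2.1), and its error is at most $Cp^{-\alpha_d}$ for every $\xi$.

**Step 3: Realization by a DeepONet.** For the advection equation, each input is a fixed translate of its output. The boundary of $\Omega$ is a compact null set. Hence, for any $\gamma>0$, a sufficiently fine grid of sensors ensures that two inputs with the same sensor values differ by at most $\gamma$ in $L^1$.

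Only finitely many vectors of sensor values occur. For each one, choose a representative shift $\xi$, and let a ReLU branch net interpolate the coefficients $\beta_k(\xi)$ from Step 2. Let a ReLU trunk net approximate the sines and cosines uniformly. Taking $\gamma$ and the trunk error small enough, we obtain the error bound $2Cp^{-\alpha_d}$. ∎

### A.5 Proof of Theorem 3.2

We choose the layers inductively. At stage $j$, apply Proposition A.4 with $a=j+1$, and take one pattern far out in the resulting sequence. Call it $S_j$, with parameters $(L_j,\delta_j)$, and put

$$t_j=2^{-j-2}/L_j,\qquad\epsilon_j=L_j^{-1-1/j^2}.$$

If the pattern is far enough out, the following four statements hold.

1. We have $|S_j|\le2^{-j}$, $\delta_j\ge L_j^{-1/j^3}$ and $2^{j+2}\le L_j^{1/j^3}$.
2. For $j\ge2$, we have $\epsilon_j\le\epsilon_{j-1}$ and $t_j\le2^{-j}\epsilon_{j-1}/3$.
3. The indicator of the first $j-1$ layers is within $\epsilon_j/3$ in $L^1$ of a polynomial with at most $\epsilon_j^{-1-2/j}$ terms. Indeed, these layers form a fixed finite disjoint union of boxes. The quantity $[\,\cdot\,]_{1+1/j}$ of their indicator is therefore finite, and Lemma A.1 applies.
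4. The indicator of the $j$-th layer is within $\epsilon_j/3$ in $L^1$ of a polynomial with at most
$$L_j^{2m/j}\,t_j^{\,j}\,\epsilon_j^{-j-1}\le L_j^{1+(2m+2)/j}$$
terms. This follows from Lemmas A.1 and A.2(i). The constants depending on $j$ are absorbed because $2m/(j+3)<2m/j$.

Let $\Omega'$ be the set given by Lemma A.5, and let $f=1_{\Omega'}$. By statement 2, the layers after the $j$-th have total volume at most $\epsilon_j/3$. So $f$ is within $\epsilon_j$ of a polynomial with $\epsilon_j^{-1-o(1)}$ terms. As in A.4, this gives a reconstruction with $\epsilon_j^{-1-o(1)}$ basis functions. Theorem 3.3 with $s=1$ gives the matching lower bound.

By Lemma A.5 and statement 1, every $p\le L_j^{d-2/j^3}/(8d)$ satisfies

$$\frac{T_p(f)}{\epsilon_j}\ge\frac1{16}L_j^{(j-3)/j^3}.$$

The right side tends to infinity. For fixed $M$ and large $j$, (2.2) therefore gives $\mathscr E^M_p(f)>\epsilon_j$ for all these $p$. Conversely, (2.2) shows that $O(\epsilon_j^{-d})$ basis functions suffice. ∎

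### A.6 Proof of Theorem 3.3

We first prove the form of Lewis's lemma that we need. For vectors, $|\cdot|$ denotes the Euclidean norm.

**Lemma A.6.** *Every nonzero integrable kernel $B$ of the form (2.1) can be written as $B(x,\xi)=\boldsymbol\tau(x)\cdot\boldsymbol\beta(\xi)$ with $\int|\boldsymbol\tau|=1$ and $\int|\boldsymbol\beta|\le p\|B\|_1$.*

*Proof.* After decreasing $p$, we may assume that the components of the original vector $\boldsymbol\tau_0=(\tau_k)$ are linearly independent. Then $Q\mapsto\int|Q\boldsymbol\tau_0|$ is a norm on $p\times p$ matrices, so it attains its minimum on $\{\det Q=1\}$. Let $\boldsymbol\tau$ be the minimizing vector $Q\boldsymbol\tau_0$, rescaled so that $\int|\boldsymbol\tau|=1$.

For every matrix $H$ of trace zero, the function $t\mapsto\int|e^{tH}\boldsymbol\tau|$ is minimal at $t=0$. Differentiating gives $\int\boldsymbol\tau\cdot H\boldsymbol\tau/|\boldsymbol\tau|=0$, where we integrate over $\{\boldsymbol\tau\ne0\}$. So $\int\boldsymbol\tau\boldsymbol\tau^{\mathsf T}/|\boldsymbol\tau|$ is a multiple of the identity, and its trace is $1$. For every $y\in\mathbb R^p$, it follows that

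$$\frac{|y|^2}p=\int\frac{(\boldsymbol\tau\cdot y)^2}{|\boldsymbol\tau|}\le|y|\,\|\boldsymbol\tau\cdot y\|_1.$$

The coefficients of $B(\cdot,\xi)$ in the new basis thus satisfy $|\boldsymbol\beta(\xi)|\le p\|B(\cdot,\xi)\|_1$. Integrate over $\xi$. ∎

*Proof of Theorem 3.3.* Constants depend only on $f$ and $s$.

**Step 1: A test function.** Put $\nu=\lceil s\rceil$ and $g=\Delta_t^\nu f$. We claim that, for small $t$,

$$\|g\|_\infty\le C,\qquad\|g\|_1\le Ct,\qquad\sup_k|\hat g(k)|\le Ct^s,\qquad\|g\|_2^2\ge ct.\tag{A.3}$$

The first two bounds follow from $f\in BV\cap L^\infty$. Put $w_k=|1-e(tk\cdot v)|\le\min(2,2\pi t|k|)$. The third bound follows from $|\hat g(k)|=w_k^\nu|\hat f(k)|$ and the assumed decay.

For the fourth, let $J$ be a positive integer. If $w_k\le1/J$, then $tk\cdot v$ is within $1/(4J)$ of an integer, so $|1-e(Jtk\cdot v)|\ge(2/\pi)Jw_k$. Hence

$$\sum_{w_k\le1/J}w_k^2|\hat f(k)|^2\le CJ^{-2}\|\Delta_{Jt}f\|_2^2\le Ct/J.$$

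Fix $J$ so that the right side is at most $c_0t/2$. Since $f$ has a jump, the remaining frequencies give $\|g\|_2^2\ge J^{2-2\nu}c_0t/2$.

**Step 2: Testing the reconstruction.** Let $\mathcal N$ have error at most $\epsilon>0$. Put $t=C_1\epsilon$, with $C_1\ge1$ chosen below. We may assume that $t$ is small, since otherwise $\epsilon$ is bounded below by a constant.

Let $B=\Delta_t^\nu\mathcal N$, with differences taken in $x$. This kernel again has the form (2.1), and

$$\iint|g(x-\xi)-B(x,\xi)|\le2^\nu\epsilon,\qquad\|B\|_1\le Ct.$$

Factor $B$ as in Lemma A.6, and put $X=\{|\boldsymbol\tau|\le4\}$ and $Y=\{|\boldsymbol\beta|\le4p\|B\|_1\}$. (If $B=0$, take both factors to be zero.) The complements of $X$ and $Y$ have measure at most $1/4$. The integral of $g(x-\xi)^2$ in either variable equals $\|g\|_2^2$, so its integral over $X\times Y$ is at least $\|g\|_2^2/2$. By (A.3), if $C_1$ is large enough,

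$$\iint_{X\times Y}B(x,\xi)\,g(x-\xi)\ge\frac{ct}2-C\epsilon\ge\frac{ct}4.$$

Convolution with $g$ has norm $\sup|\hat g|$ on $L^2$, also for vector-valued functions. The same integral is therefore at most

$$\sup|\hat g|\;\|\boldsymbol\tau1_X\|_2\,\|\boldsymbol\beta1_Y\|_2\le Ct^s\cdot2\cdot2p\|B\|_1\le C'pt^{s+1}.$$

Comparing the two bounds gives $pt^s\ge c'$, that is, $\epsilon\ge c''p^{-1/s}$. ∎

### A.7 Proof of Theorem 3.4

Fix $\eta\in(0,1)$ and put $J=\lceil2/\eta\rceil$. Let $\mathcal N$ have $p$ basis functions and error at most $\epsilon<1$. Put $R(x,\xi)=f(x-\xi)-\mathcal N(x,\xi)$, and define

$$X=\Big\{x:\int|R|\,d\xi\le\epsilon^{1-\eta}\Big\},\qquad Y=\Big\{\xi:\int|R|\,dx\le\epsilon^{1-\eta}\Big\}.$$

Both complements have measure at most $\epsilon^\eta$. By Schur's test, the restriction of $R$ to any product subset of $X\times Y$ defines an operator on $L^2$ of norm at most $\epsilon^{1-\eta}$. On such a subset, the kernel $f(x-\xi)$ is therefore within $\epsilon^{1-\eta}$, in operator norm, of a kernel of rank at most $p$. By translation invariance, the same holds on product subsets of $(X+z)\times(Y+z)$ for every $z$.

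Choose $z_1,\dots,z_J$ independently and uniformly in $\mathbb T^d$. A given pair $(x,\xi)$ lies in none of the sets $(X+z_i)\times(Y+z_i)$ with probability at most $(2\epsilon^\eta)^J\le2^J\epsilon^2$. Fix the $z_i$ so that the uncovered set has at most this measure.

The sets $X+z_i$ and $Y+z_i$ generate a partition of $\mathbb T^d\times\mathbb T^d$ into at most $4^J$ product sets. Each of these is either contained in some $(X+z_i)\times(Y+z_i)$ or entirely uncovered. The uncovered part of the kernel has Hilbert–Schmidt norm at most $2^{J/2}\|f\|_\infty\epsilon$. Summing over the partition, convolution with $f$ is within $C_\eta\epsilon^{1-\eta}$ of an operator of rank at most $4^Jp$.

The singular values of this convolution are $\sqrt{\lambda_j}$, so

$$\sqrt{\lambda_{4^Jp+1}}\le C_\eta\,\epsilon^{1-\eta}.$$

Taking $\epsilon=Cp^{-\alpha}$ gives $\lambda_j\le C_\eta'j^{-2\alpha(1-\eta)}$ for all $j$. For small $\eta$ the exponent is below $-1$, and summation gives $T_p(f)\le C_\eta''p^{1-2\alpha(1-\eta)}$. As $\eta$ is arbitrary, $T_p(f)\le p^{1-2\alpha+o(1)}$.

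If also $T_p(f)=p^{-1/d+o(1)}$, then $2\alpha-1\le1/d$, which is the last assertion. ∎
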